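# On the Complexity of Policy Iteration with the Best k Switches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Melekopoglou and Condon showed that policy iteration can take exponential time when it always makes the most profitable single switch. We ask how far this extends when each iteration makes the most profitable set of at most k switches. For some constant $c>0$ and all large n, we construct a one-player simple stochastic game, with n binary choices and polynomially many average vertices, on which $2^{\Omega(n)}$ iterations are needed for every $k\le cn$. One game and one initial strategy serve for all such k, all strictly monotone measures of improvement, and all ways of breaking ties. Cycles are necessary for this: on acyclic games, even with two players, $n^{O(n/k)}$ iterations suffice.

## 1. Introduction

The last counterexample of Melekopoglou and Condon [9] rests on a gadget in which two switches together gain a great deal, while either one alone gains little. An algorithm that examines pairs of switches sees through this gadget. Larger gadgets are the natural reply, but if each bit of a binary counter is protected by k vertices of its own, then n vertices leave room for only $n/k$ bits. One might therefore hope that examining k switches at a time divides the exponent of the iteration count by about k. Taking k near $\sqrt n$ would then give a deterministic policy iteration algorithm with subexponential running time.

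We prove that this hope is justified on acyclic games, up to a logarithmic factor in the exponent. On general games it fails, even with one player. The worst case remains $2^{\Theta(n)}$ iterations for all k up to a small constant fraction of n.

### 1.1. Description of the Problem

A **simple stochastic game (SSG)** is played by moving a token on a directed graph. There are two terminal vertices, the **0-sink** and the **1-sink**. Every other vertex has two outgoing edges and is a **max**, **min** or **average** vertex. The edge taken there is chosen by the maximizing player, by the minimizing player, or by a fair coin, respectively. The maximizer wins at the 1-sink. All our games halt with probability 1 under all strategies.

We write n for the number of max vertices. A **strategy** $\sigma$ picks one edge at each of them. The **value** $V_\sigma(i)$ is the probability of winning from vertex i against a best reply. We omit the subscript when it is clear. A strategy $\tau$ **dominates** $\sigma$ if $V_\tau(i)\ge V_\sigma(i)$ at all max vertices, with at least one strict inequality. It **strictly dominates** $\sigma$ if all these inequalities are strict. To **switch** a vertex is to change its edge. A max vertex is **switchable** if its unused edge leads to a larger value than its used edge.

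We use two standard facts [1, 7]. There is an **optimal** strategy, which maximizes all values at once. Every strategy that is not optimal has a switchable vertex, and switching such a vertex gives a dominating strategy.

Our counterexample has no min vertices, so it is a Markov decision process with n nonterminal states and two actions per state. Exchanging the sinks turns it into a game with min and average vertices, as in [9]. We describe it using **random vertices** with arbitrary rational distributions. Such a vertex can be simulated by a number of average vertices polynomial in the length of its description (see [13]).

### 1.2. Previous Work

Jeroslow [8] proved that the simplex algorithm is exponential when it makes the pivot of greatest improvement. For policy iteration, Melekopoglou and Condon [9] treated the rule that maximizes the improvement at the switched vertex. Disser and Mosis [3] treated the rule that maximizes the sum of the values, and its combinations with the rules of Bland and Dantzig. These results concern single switches.

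Howard's rule switches all switchable vertices, without comparing the outcomes of different sets of switches. It is exponential on parity games (Friedmann [6]), on Markov decision processes (Fearnley [4]), and even on deterministic discounted processes (Zhong and Ye [12]).

The closest result that we know is due to Qiao and Yao [10]. Their algorithm searches sequences of up to d improving switches and executes the first switch of a best sequence. For each fixed d they prove an exponential bound on deterministic two-player games, under a particular tie-breaking rule. They make $d+1$ copies of each state of a counter, so the number of bits is $O(n/d)$. Our algorithm executes the whole set of switches that it finds, so neither result contains the other. Our lower bound needs only one player, holds for all tie-breaking rules, and has no loss in the exponent as k grows to $cn$.

Several ingredients come from elsewhere. Large gains are concealed behind nearly closed cycles in [4, 6]. Fearnley and Savani [5] make policy iteration evaluate circuits. The recursion in Section 2 is Spielman's [11], and we analyze it by the stopping sets of Di et al. [2]. The return to the start vertex in Section 4 is a variant of the back edge in Section 3 of [9].

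### 1.3. The k-Improvement Policy Iteration Algorithm

Let $B(\sigma,k)$ be the set of strategies that differ from $\sigma$ at no more than k vertices. As long as its current strategy $\sigma$ is not optimal, the **k-Improvement Policy Iteration Algorithm** moves to a strategy $\tau\in B(\sigma,k)$ that no member of $B(\sigma,k)$ dominates. For example, it may maximize the sum of the values, or any other strictly increasing function of the values of the max vertices. The vertices that it switches need not be switchable in $\sigma$. We count iterations and charge nothing for the search.

The new strategy always dominates the old one. To see this, fix the edges on which $\sigma$ and $\tau$ agree. An optimal strategy of the remaining game lies in $B(\sigma,k)$, so it has the same values as $\tau$, and hence $V_\tau\ge V_\sigma$. Equality is impossible, since a single switch dominates $\sigma$. Thus there are always fewer than $2^n$ iterations.

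Theorem 4.6 gives a lower bound of $2^{cn}$ for $k\le cn$, even if k changes from one iteration to the next. The bound is exponential in the number of max vertices; the total size of the game is polynomial in that number. The constant c is small, and we do not optimize it. Theorem 5.3 gives the upper bound $(2n+1)^{\lceil 2n/(k+1)\rceil}$ for acyclic games.

The counterexample is a counter whose bits share their protection through an error-correcting code. Section 2 constructs the code, Section 3 the game, and Section 4 follows the algorithm on it.

## 2. A Code for the Counter

We construct a graph of binary choices in which one incorrect choice leads to linearly many incorrect vertices. Throughout, $\delta=2^{-19}$. The first lemma is the usual existence proof for expanders.

**Lemma 2.1.** For every even m there is a bipartite multigraph with m left vertices of degree 8 and $m/2$ right vertices, with the following property. For every set S of at most $\delta m$ left vertices, at least $4|S|$ right vertices receive exactly one edge from S.

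**Proof:** Choose all right endpoints independently and uniformly. Expose the edges of a set of size r one at a time. Each repeats an earlier endpoint with conditional probability at most $16r/m$. The probability that some set of size $r\le\delta m$ has at least $2r$ repetitions is at most

$$(em/r)^r\,2^{8r}\,(16r/m)^{2r}\le(e/8)^r.$$

The sum over $r\ge1$ is less than 1. With fewer than $2r$ repetitions, at least $4r$ of the $8r$ edges have an endpoint to themselves. □

A **program** is a list of Boolean variables. The first m are inputs, and each later variable is defined by an equation $w=w'\oplus w''$, where $w',w''$ are earlier and possibly equal. Each equation has three **slots**, occupied by $w,w',w''$. A set S of variables is a **stopping set** if no equation has exactly one slot occupied by a member of S. The earliest member of a nonempty stopping set must be an input.

**Lemma 2.2.** For every power of two m, there is a program with m inputs and $O(m)$ equations in which every variable occupies a slot, and every nonempty stopping set occupies at least $\delta m$ slots.

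**Proof:** We first construct a program $P_m$ and a list of $4m$ of its variables, called outputs, such that every nonempty stopping set contains at least $\delta m$ entries of the list. Repeated entries are counted separately. If $m\le1/\delta$, use no equations and list each input four times.

For larger m, place the list X of inputs on the left of the graph of Lemma 2.1. For each right vertex compute the parity of its neighbors, with one term per edge, adding one term at a time. For an isolated right vertex use any input. This gives a list Y of $m/2$ variables. Apply $P_{m/2}$ to Y, obtaining a list Z of $2m$ outputs. Apply the graph for $2m$ to Z in the same way, obtaining m parities $Z'$. The outputs of $P_m$ are $X,Z,Z'$. We have added at most $24m$ equations to $P_{m/2}$, so the total is $O(m)$.

Let S be a nonempty stopping set. If exactly one term of a parity is in S, then so is its result, by induction along the partial sums. If S contains at least $\delta m$ inputs, we are done. Otherwise Lemma 2.1 shows that S contains an entry of Y. It then induces a nonempty stopping set of $P_{m/2}$, so it contains at least $\delta m/2$ entries of Z. If it contains fewer than $\delta m$ of them, Lemma 2.1 shows that it contains at least $2\delta m$ entries of $Z'$. This completes the induction.

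Finally, for each output entry w, add a new variable defined as $w\oplus w$. Each entry now has slots of its own, and the lemma follows. □

Fix this program. The set Q of **choosers** consists of m **roots** $q_0,\dots,q_{m-1}$ and all pairs $(p,b')$, where p is a slot and $b'$ a bit. Each chooser has two options $b\in\{0,1\}$, which **assert** values of variables:

- Option b of root $q_i$ asserts that input i equals b.
- Option b of $(p,b')$ asserts that the variables in the other two slots of p's equation, taken in a fixed order, equal b and $b\oplus b'$.

Let $N(q,b)$ be the set of choosers $(p,b')$ such that option b of q asserts the value $b'$ for the variable in slot p. This set is nonempty and contains no root.

For an integer $0\le x<2^m$, run the program on the binary digits of x, with input i the digit of weight $2^i$. Call the resulting values true. Let $Q(x)$ consist of the roots and the pairs $(p,b')$ for which $b'$ is the true value in slot p. Each $q\in Q(x)$ has exactly one option that asserts only true values. We denote it by $y_x(q)$.

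**Lemma 2.3.**

(a) If $q\in Q(x)$, then $N(q,y_x(q))\subseteq Q(x)$.

(b) Let $y:Q\to\{0,1\}$, and draw arcs from each $q'$ to all members of $N(q',y(q'))$. If $q\in Q(x)$ and $y(q)\ne y_x(q)$, then at least $\delta m$ choosers outside $Q(x)$ are reachable from q.

(c) One Boolean circuit of size $O(m)$ computes $Q(x)$ and $y_x$ from x.

**Proof:** Parts (a) and (c) follow from the definitions. For (b), let S be the set of variables for which a false value is asserted by the option $y(q')$ of some $q'$ reachable from q, including q itself. This set is nonempty.

Suppose that slot p holds a member of S, and let $b'$ be its false value. Then $(p,b')$ is reachable and lies outside $Q(x)$. The two values that it asserts have parity $b'$, so one of them is false. Thus another slot of the same equation holds a member of S. Hence S is a stopping set, and Lemma 2.2 gives at least $\delta m$ such slots p. □

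## 3. The Counterexample

The game has four registers, each able to store a number. One is active at a time, and its number t determines the value of a vertex H. A controller reads t from this value and decides which vertices of the other registers influence the start vertex. In this way it directs the algorithm to write $t+1$ in the next register and to clear the two older ones.

Let $m\ge2/\delta$ be a power of two, and put $R=|Q|$, so that $m\le R=O(m)$. Set

$$K=\delta m-1,\qquad \kappa=\frac1{250R^2},\qquad \beta=\frac18\left(\frac\kappa R\right)^R,$$

$$\lambda_x=\frac12+\frac{x}{m2^{m+1}},\qquad \eta=\frac1{m2^{m+2}}.$$

Lemma 3.2 will supply a number $0<\alpha\le1$, independently of the transition probabilities in the registers. Put

$$\varepsilon=\alpha\eta/4,\qquad \rho=\kappa\beta\varepsilon.$$

### 3.1. Registers

The registers are numbered modulo 4. Each has a random vertex h, its **hub**, and two exits U and E, defined in Section 3.2. The exit U is shared by all four registers, while each has its own E. A register has three kinds of max vertices.

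- There are $2K$ **guards**. A guard is either **open**, leading to h, or **closed**, leading to U.
- There are two **locks** for each pair $(q,b)\in Q\times\{0,1\}$. A lock is either open, leading to h, or closed, leading to E.
- There is a vertex for each chooser q. Its edge b leads with probability $1-\kappa$ to a uniformly chosen lock of $(q,b)$, and with probability $\kappa$ to a uniformly chosen member of $N(q,b)$.

At a root $q_i$, edge b first **stops** the game with probability $\rho$, and otherwise proceeds as just described. On stopping, the token goes to the 1-sink with probability $1/2+b2^{i-m-1}$, and otherwise to the 0-sink. The hub leads to a uniformly chosen guard with probability $1-\kappa$, and to a uniformly chosen root with probability $\kappa$.

Fix a strategy. Follow the token from h until it returns to h, reaches an exit, or stops. If j guards are closed, it reaches U with probability

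$$a=a_j=(1-\kappa)j/(2K).$$

Let $\ell\le\kappa$ be the probability that it reaches E. It stops with probability $\kappa\rho$, and then wins with conditional probability $\lambda_z$, where z is the integer whose digits are the edges used at the roots. Therefore

$$(a+\ell+\kappa\rho)V(h)=aV(U)+\ell V(E)+\kappa\rho\lambda_z. \tag{1}$$

If $a>0$, then $a\ge1/(4K)\ge\kappa\ge\beta$. If $\ell>0$, then $\ell\ge\beta$. Indeed, a shortest path from h to E enters at most R choosers, each with probability at least $\kappa/R$. It avoids stopping with probability at least $1/2$, and enters its lock with probability at least $1/4$. By the same argument, the probability of reaching E before h from any chooser is either 0 or at least $\beta$.

The **x-locks** are the locks of the pairs $(q,y_x(q))$ with $q\in Q(x)$. A register **holds** x if its open locks are exactly the x-locks and every $q\in Q(x)$ uses edge $y_x(q)$. It is **near** x if at most K of its open locks are not x-locks. Neither term places a condition on the guards.

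**Lemma 3.1.**

(a) If all x-locks are open and every $q\in Q(x)$ uses edge $y_x(q)$, then no such q can reach E before h. In particular, $\ell=0$ and $z=x$.

(b) If the register is near x and some $q\in Q(x)$ does not use edge $y_x(q)$, then q reaches E before h with probability at least $\beta$. In particular, in a register near x, $\ell=0$ implies $z=x$.

**Proof:** Part (a) follows from Lemma 2.3(a). In (b), Lemma 2.3(b) gives $K+1$ choosers outside $Q(x)$ that are reachable from q. At least one of them has all its locks closed. □

Three further max vertices, the **selectors**, join the registers. Vertex H chooses between $H_0$ and $H_1$. Vertex $H_0$ chooses between the hubs of registers 0 and 2, and $H_1$ between those of registers 1 and 3. Subscripts of H are read modulo 2.

### 3.2. The Controller

Let $1\le t\le2^m-2$. While $V(H)=\lambda_t$, we want the algorithm to maximize the following quantities, in this order of priority. They depend on t.

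- $\varphi_1$ is the sum of the values of the guards of register $t-1$.
- $\varphi_2$ is the sum of the values of the locks of register $t-2$.
- $\varphi_3$ is a weighted sum of values in register $t+1$. Each $(t+1)$-lock has weight $2R$, and each chooser in $Q(t+1)$ has weight 1.
- $\varphi_4=V(H_0)+V(H_1)$.

To arrange this we use max vertices called **routers**. Each router has a target, a level and a weight. Every guard is the target of a router of level 1 and weight 1. Every lock is the target of a router of level 2 and weight 1, and of another of level 3 and weight $2R$. Every chooser is the target of a router of level 3 and weight 1. A router of level i is **wanted** at t if its target occurs in $\varphi_i$.

Each router and each register has a **signal** $f(t)\in\{-1,1\}$. The signal of a router is 1 exactly when it is wanted. The signal of a register is 1 exactly when it is register $t-2$. By Lemma 2.3(c), one circuit of size $O(m)$ computes all signals from the digits of t.

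**Lemma 3.2.** There are a number $0<\alpha\le1$ and an acyclic graph of random vertices and $O(m)$ max vertices, called **gates**, whose only terminal vertices are H and the sinks, with the following property. The graph contains a vertex D, and a vertex $D_f$ for each signal f, such that

$$V(D_f)-V(D)=\alpha f(t)$$

whenever $V(H)=\lambda_t$, $1\le t\le 2^m-2$, and no gate is switchable. The graph and $\alpha$ have descriptions of length polynomial in m.

**Proof:** We first compute the signals from $\lambda=V(H)$ by $O(m)$ operations $\xi_i=\max(0,A_i)$. Here $A_i$ is affine in $\lambda$ and the earlier $\xi$'s, with integer coefficients of $O(m)$ bits.

The integer t is affine in $\lambda$. Extract its digits from the most significant down. If r is what remains after subtracting the contributions of the higher digits, then digit i equals

$$\max(0,r-2^i+1)-\max(0,r-2^i).$$

Negation is affine, and the conjunction of bits $b,b'$ is $\max(0,b+b'-1)$. Hence the circuit can be evaluated, and every signal becomes an affine function of the $\xi$'s.

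To build the graph, maintain a list X of vertices, initially H and the sinks. Call an expression $\sum_{v\in X}\omega_vV(v)$ **balanced** if $\sum_v\omega_v=0$. Both $\lambda$ and 1 have balanced expressions, obtained by subtracting the value of the 0-sink.

Suppose that $A_i$ has a balanced expression with coefficients $\omega_v$. Let $\alpha_i\le1$ be the largest power of $1/2$ such that $\alpha_i|\omega_v|\le1/|X|$ for all v. Add a gate that chooses between two random vertices. The first is uniform on X, and the second moves to v with probability $1/|X|+\alpha_i\omega_v$. The second value minus the first is $\alpha_iA_i$. If the gate is not switchable, its value minus that of the uniform vertex is therefore $\alpha_i\xi_i$. Adding the gate and the uniform vertex to X gives a balanced expression for $\xi_i$.

At the end, let D be uniform on X. Obtain each $D_f$ by the same perturbation, using a common factor $\alpha$. Each operation adds $O(m)$ bits to the coefficients, so the description is polynomial. □

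The exit U leads to H with probability $1-\eta$, to D with probability $\eta/4$, and otherwise to the 0-sink. The exit E of a register is defined in the same way, with D replaced by $D_f$ for that register's signal.

Let $0<\theta\le1/(4R)$ be a parameter. Consider a router with signal f, level i and weight w. Its edge 0 leads to D with probability $1/2$. Its edge 1 leads to $D_f$ with probability $1/2$ and to its target with probability $w\theta^i$. On both edges the remaining probability goes to the 0-sink.

The gates and routers form the **controller**. Let $\Phi$ be the sum of the values of the gates, plus a term for each router: $V(D)/2$ if it uses edge 0, and $V(D_f)/2$ if it uses edge 1. The quantity $\Phi$ and the values of the exits depend only on $V(H)$ and the controller's edges.

Suppose that $V(H)=\lambda_t$. The controller is **settled** if no gate is switchable and exactly the wanted routers use edge 1. If it is not settled, then one switch in it increases $\Phi$, provided $V(H)$ stays fixed. Switch a switchable gate if there is one, and otherwise an incorrectly set router.

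### 3.3. The Start Vertex

The start vertex s is random. It leads to H with relative weight 1, to each gate and router with relative weight $\theta$, and to each of $H_0,H_1$ with relative weight $\theta^5$. Call the resulting game $\Gamma_m$. It has $O(m)$ max vertices. Under any strategy, each vertex can reach a hub, an exit or a sink, and hubs and exits can reach sinks. So the game halts with probability 1.

Up to a positive constant factor, $V(s)$ equals

$$V(H)+\theta\Phi+\theta^2\psi_1+\theta^3\psi_2+\theta^4\psi_3+\theta^5\varphi_4.$$

Here $\psi_i$ is the weighted sum of the values of the targets of those level i routers that use edge 1. If $V(H)=\lambda_t$ and the controller is settled, then $\psi_i=\varphi_i$.

Only s leads to the routers, and nothing leads to s. Hence the six coefficients above do not depend on $\theta$. By Cramer's rule they are rationals of polynomial length, uniformly over all strategies. We can therefore choose $\theta=2^{-m^{O(1)}}$ so that comparing two strategies by $V(s)$ is the same as comparing the vectors

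$$\bigl(V(H),\Phi,\psi_1,\psi_2,\psi_3,\varphi_4\bigr) \tag{2}$$

lexicographically.

## 4. k-Improvement Policy Iteration on the Counterexample

We first follow an algorithm that maximizes $V(s)$ in $\Gamma_m$. The main lemma, Lemma 4.4, shows that outside the controller it spends all its switches on a prescribed list of tasks. At the end we modify the game so that every version of the algorithm must maximize $V(s)$.

**Definition 4.1.** A strategy **begins phase t**, for $1\le t<2^m$, if the following hold.

- Register t holds t, register $t-1$ holds $t-1$, and all their guards are open.
- All guards of registers $t-2$ and $t+1$ are closed, as are all locks of register $t+1$.
- H points to $H_t$, which points to register t, and $H_{t+1}$ points to register $t-1$.

For $t\le2^m-2$, the **tasks** of phase t are:

1. Close the guards of register $t-1$.
2. Close the locks of register $t-2$.
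3. Open the $(t+1)$-locks of register $t+1$.
4. In register $t+1$, put each $q\in Q(t+1)$ on edge $y_{t+1}(q)$.
5. Open the guards of register $t+1$.
6. Point $H_{t+1}$ to register $t+1$.
7. Point H to $H_{t+1}$.

A strategy is **in phase t** if it arises from one that begins phase t by making zero or more of these switches, not including task 7, and setting the controller arbitrarily. Each task must be finished before the next is started, but the order within a task is free.

The tasks concern disjoint sets of vertices. For any strategy $\tau$, let $d_i(\tau)$ count the vertices of task i that are not on the required edge. Completing all the tasks gives a strategy that begins phase $t+1$. By (1) and Lemma 3.1(a), a strategy that begins or is in phase t has $V(H)=\lambda_t$.

We use the following observation repeatedly.

**(∗)** Let $\sigma$ be in phase t and $\tau\in B(\sigma,K)$. In $\tau$, registers $t-1,t,t+1$ are near $t-1,t,t+1$, respectively. Register $t-2$ has at least K closed guards. So does register $t+1$, unless tasks 1–4 are complete in $\sigma$.

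**Lemma 4.2.** Let $\sigma$ be in phase t and $\tau\in B(\sigma,K)$. If $V_\tau(H)=\lambda_t$, then the selectors lead from H to register t. If $V_\tau(H)>\lambda_t$, then $\tau$ makes all the switches that remain in the tasks of $\sigma$.

**Proof:** In both cases $V(H)\ge1/2$, so each exit has value at most

$$(1-\eta)V(H)+\eta/4\le V(H)-\varepsilon.$$

The selected hub has value $V(H)$. For its register, (1) gives $(a+\ell)\varepsilon\le\kappa\rho<\beta\varepsilon$. Thus $a=\ell=0$ and $V(H)=\lambda_z$.

By (∗), this register is not $t-2$. By Lemma 3.1(b), z is $t-1$, t or $t+1$, according to the register selected. This proves the first claim. If register $t+1$ is selected, all its guards are open. Then tasks 1–4 are complete in $\sigma$ by (∗), and tasks 5–7 are complete in $\tau$. □

Suppose next that $V(H)=\lambda_t$ and the controller is settled. Write $u=V(U)$. Then

$$\lambda_{t-1}<\lambda_t-\eta\le u<\lambda_t.$$

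The exit E has value $u+\varepsilon$ in register $t-2$, and $u-\varepsilon$ in the other registers. Define

$$v(j,x)=\frac{a_ju+\kappa\rho\lambda_x}{a_j+\kappa\rho}.$$

The numbers $v(j,t-1)$ lie below u and increase strictly with j. The numbers $v(j,t+1)$ lie above u and decrease strictly with j. Since $a_j\ge\kappa$ for $j\ge1$,

$$|v(j,x)-u|\le\rho\qquad(j\ge1). \tag{3}$$

**Lemma 4.3.** Under these assumptions, consider a register with j closed guards.

(a) If $j\ge K$, then $|V(h)-u|\le8\kappa\varepsilon$.

(b) If the register is near x and is not register $t-2$, then $V(h)\le\max\{v(j,x),\,u-\varepsilon/2\}$. If also $\ell=0$, then $V(h)=v(j,x)$.

**Proof:** In (a) we have $a\ge1/4$, so (1) gives $|V(h)-u|\le4(\kappa\varepsilon+\kappa\rho)\le8\kappa\varepsilon$.

In (b), if $\ell=0$, then $z=x$ by Lemma 3.1(b), and (1) gives the equality. Otherwise $\ell\ge\beta$. Writing $\bar v$ for the stated maximum,

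$$(a+\ell+\kappa\rho)(V(h)-\bar v)=(a+\kappa\rho)(v(j,x)-\bar v)+\ell(u-\varepsilon-\bar v)+\kappa\rho(\lambda_z-\lambda_x).$$

The right side is at most $-\beta\varepsilon/2+\kappa\rho<0$. □

**Lemma 4.4.** Let $\sigma$ be in phase t, let $0\le k\le K$, and suppose that $k<\sum_i d_i(\sigma)$. Then every strategy $\tau$ that maximizes $V(s)$ on $B(\sigma,k)$ is in phase t.

**Proof:** By (2) and Lemma 4.2, $V_\tau(H)=\lambda_t$. Let $k'$ count the vertices outside the controller at which $\tau$ and $\sigma$ differ. If $k'=0$, there is nothing to prove.

If $k'>0$, the controller of $\tau$ is settled. Otherwise, undo those $k'$ switches and make one controller switch that increases $\Phi$. The result lies in $B(\sigma,k)$ and is in phase t, so it has the same $V(H)$ and a larger $\Phi$. This contradicts (2).

Let $\tau^*$ have the same controller as $\tau$, and otherwise arise from $\sigma$ by making the next $k'$ switches of the tasks. It lies in $B(\sigma,k)$ and is in phase t. The two strategies have the same $V(H)$, $\Phi$ and exit values.

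The vector $d(\tau^*)=(d_1(\tau^*),\dots,d_7(\tau^*))$ is the lexicographically smallest that $k'$ switches can produce. If $d(\tau)=d(\tau^*)$, then all $k'$ switches of $\tau$ are required ones, with the same number in each task as for $\tau^*$. In that case $\tau$ is in phase t.

Suppose instead that the vectors first differ at index i. Then $d_i(\tau)>d_i(\tau^*)$, and $i\le6$ because $d_7(\tau^*)=1$. All earlier entries are zero in both vectors. For if one were nonzero, both strategies would have spent all $k'$ switches on tasks before i, and the vectors would coincide. We show that $(\varphi_1,\dots,\varphi_4)$ is lexicographically larger for $\tau^*$ than for $\tau$, contradicting (2).

*Case 1: $i=1$.* In register $t-1$,

$$\varphi_1=2Ku-d_1\cdot(u-V(h)).$$

Let $j<j^*$ be the numbers of closed guards in $\tau$ and $\tau^*$. By (3), $v(j^*,t-1)\ge u-\varepsilon/2$. The register holds $t-1$ in $\tau^*$, so Lemma 4.3(b) gives

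$$V_\tau(h)\le v(j^*,t-1)=V_{\tau^*}(h)<u.$$

Hence $\varphi_1(\tau)<\varphi_1(\tau^*)$.

*Case 2: $i=2$.* Both strategies have $\varphi_1=2Ku$. In register $t-2$,

$$\varphi_2=4R(u+\varepsilon)-d_2\cdot(u+\varepsilon-V(h)).$$

By (∗) and Lemma 4.3(a), this differs from $4R(u+\varepsilon)-\varepsilon d_2$ by at most $32R\kappa\varepsilon<\varepsilon/2$. Hence $\varphi_2(\tau)<\varphi_2(\tau^*)$.

In the remaining cases both strategies have $\varphi_1=2Ku$ and $\varphi_2=4R(u+\varepsilon)$. Cases 3 and 4 concern register $t+1$. Let $M\le5R^2$ be the total weight in $\varphi_3$.

*Case 3: $i\ge3$ and $d_3(\tau^*)+d_4(\tau^*)>0$.* Here i is 3 or 4. All guards of the register are closed in $\sigma$, so Lemma 4.3(a) applies to both strategies. Closed locks have value $u-\varepsilon$, and open locks have value within $8\kappa\varepsilon$ of u. Thus all locks, and consequently all choosers other than roots, have values in $[u-\varepsilon,u+\varepsilon]$.

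Let $\chi(q)\in\{0,1,2\}$ count the closed locks on the edge used by q. Then

$$\bigl|V(q)-(u-\varepsilon\chi(q)/2)\bigr|\le8\kappa\varepsilon+2\kappa\varepsilon+\rho\le11\kappa\varepsilon.$$

The three terms account for the open locks, the move to another chooser, and stopping. Define the integer

$$L=4Rd_3+\sum_{q\in Q(t+1)}\chi(q).$$

Then $\varphi_3$ differs from $Mu-\varepsilon L/2$ by at most $11\kappa\varepsilon M<\varepsilon/4$. So it suffices to show that $L(\tau)>L(\tau^*)$.

If $i=3$, this holds because the sum of the $\chi(q)$ lies between 0 and $2R$. If $i=4$, then $L(\tau^*)=2d_4(\tau^*)$, and $\tau^*$ spends on task 4 every switch left after tasks 1–3. Suppose that $\tau$ opens r locks of this register that are not $(t+1)$-locks. These switches are unavailable for task 4, so $d_4(\tau)\ge d_4(\tau^*)+r$. Therefore

$$L(\tau)\ge2d_4(\tau)-r\ge d_4(\tau)+d_4(\tau^*)>L(\tau^*).$$

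*Case 4: $i\in\{3,4,5\}$ and $d_3(\tau^*)=d_4(\tau^*)=0$.* Abbreviate $v_j=v(j,t+1)$. If either strategy has $d_3=d_4=0$, then Lemma 3.1(a) and (1) give, for that strategy,

$$\varphi_3=(M-m\rho)\,v_{d_5}+m\rho\lambda_{t+1}. \tag{4}$$

This decreases strictly with $d_5$, which settles $i=5$.

Let i be 3 or 4, and put $j=d_5(\tau)$ and $j^*=d_5(\tau^*)$. Under $\tau$, some vertex occurring in $\varphi_3$ reaches E before h with probability at least $\beta$. It is either a closed lock or a chooser to which Lemma 3.1(b) applies. Also $V_\tau(h)\le v_j$ by Lemma 4.3(b), and $V(E)<v_j-\varepsilon$. From any vertex in $\varphi_3$, the probability of stopping before reaching h or E is at most $\rho$. Hence

$$\varphi_3(\tau)\le M(v_j+\rho)-\beta\varepsilon,\qquad \varphi_3(\tau^*)\ge M(v_{j^*}-\rho).$$

We claim that $v_j\le v_{j^*}+\rho$. If $j\ge1$, this follows from (3) and $v_{j^*}>u$. If $j=0$, then tasks 1–4 are complete in $\sigma$ by (∗), and $k'\ge d_5(\sigma)$, so $j^*=0$ too. Since $3M\rho\le15R^2\kappa\beta\varepsilon<\beta\varepsilon$, we conclude that $\varphi_3(\tau)<\varphi_3(\tau^*)$.

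*Case 5: $i=6$.* By (4), the two strategies have the same $\varphi_3$. By Lemma 4.2, both have $V(H_t)=\lambda_t$. In $\tau$, vertex $H_{t+1}$ points to register $t-1$, and its value is below u by Lemma 4.3(b). In $\tau^*$ its value is $\lambda_{t+1}>u$. Hence $\varphi_4(\tau)<\varphi_4(\tau^*)$. □

**Corollary 4.5.** Let $\sigma$ be in phase $t\le2^m-3$, and let $k\le K$. Every strategy $\tau$ that maximizes $V(s)$ on $B(\sigma,k)$ is in phase t or phase $t+1$.

**Proof:** Put $r=\sum_i d_i(\sigma)$. If $k<r$, apply Lemma 4.4. Otherwise let $\sigma'$ be obtained by completing the tasks. It lies in $B(\sigma,k)$ and has $V(H)=\lambda_{t+1}$. By (2) and Lemma 4.2, $\tau$ also makes these r switches. Thus $\tau$ belongs to $B(\sigma',k-r)$, which is a subset of $B(\sigma,k)$, and it maximizes $V(s)$ there. The strategy $\sigma'$ begins phase $t+1$, whose first task requires $2K>k-r$ switches. Lemma 4.4, applied to $\sigma'$, shows that $\tau$ is in phase $t+1$. □

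We state the lower bound under a condition slightly weaker than the one that defines the algorithm.

**Theorem 4.6.** There is a constant $c>0$ such that, for every sufficiently large n, there are an SSG $G_n$ and a strategy $\sigma_0$ with the following properties. The game has n max vertices, no min vertices and $n^{O(1)}$ average vertices, and it halts with probability 1. Let $\sigma_0,\dots,\sigma_T$ be a sequence ending in an optimal strategy. Suppose that for each $i<T$ there is an integer $1\le k_i\le cn$ such that $\sigma_{i+1}$ lies in $B(\sigma_i,k_i)$ and is not strictly dominated by any member of that set. Then $T\ge2^{cn}$.

In particular, the worst-case number of iterations of the k-improvement policy iteration algorithm is $2^{\Theta(n)}$, uniformly for $1\le k\le cn$.

**Proof:** Let C be a constant such that $\Gamma_m$ has at most $Cm$ max vertices, and take the largest power of two m with $Cm\le n$. Bring the number of max vertices to n by including extra gates whose two edges go to the 0-sink. This affects none of the arguments above.

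Now redirect every edge into a sink to a new random vertex, which goes to that sink with probability $\zeta>0$ and to s otherwise. The new game halts with probability 1. It consists of independent plays of $\Gamma_m$, of which only the last counts. Its values at max vertices are therefore

$$V'_\sigma(i)=(1-\zeta)V_\sigma(s)+\zeta V_\sigma(i),$$

where V still denotes values in $\Gamma_m$. By Cramer's rule, distinct values of $V_\sigma(s)$ differ by at least some $\gamma=2^{-m^{O(1)}}$. Take $\zeta=\gamma/3$. Then a strategy with larger $V(s)$ strictly dominates one with smaller $V(s)$ in the new game. Replacing random vertices by average vertices gives $G_n$.

It follows that each $\sigma_{i+1}$ maximizes $V(s)$ on $B(\sigma_i,k_i)$. Since $m>n/(2C)$, we can choose c so that $cn\le K$ and $2^{cn}\le2^m-2$ for all large n. Let $\sigma_0$ begin phase 1. By Corollary 4.5, each $\sigma_i$ with $i\le2^m-3$ is in a phase numbered at most $i+1$. Such a strategy is not optimal, because completing its tasks increases $V(s)$. Hence $T\ge2^m-2$. □

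Three observations relate the theorem to other versions of the problem.

(a) The improvement algorithm of [9] is covered, with $k_i=1$. In a one-player game, an improving switch raises no value by more than it raises the value of the switched vertex. So the switch with the largest such gain is not strictly dominated by another. Topological preprocessing does not help, since all max vertices of $G_n$ lie in one strongly connected component.

(b) The proof uses only finitely many strict inequalities between values of $G_n$. The bound therefore also holds for the corresponding discounted process, for every discount factor sufficiently close to 1, depending on n.

(c) In the usual linear program of this process, feasible bases are strategies, pivots are switches, and the objective is the sum of the values (see [3]). It has n equations and $2n$ nonnegative variables. Moving repeatedly to the best vertex within $\lfloor cn\rfloor$ pivots takes exponentially many moves, although its graph is the n-cube.

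## 5. k-Improvement Policy Iteration on Acyclic Games

In this section the game is acyclic and may have min vertices. Number the max vertices $1,\dots,n$ so that each can reach only max vertices with smaller numbers. Let $\sigma_0,\dots,\sigma_T$ be a run of the k-improvement algorithm, and write $V_t$ for $V_{\sigma_t}$. By Section 1.3, each strategy of the run dominates the previous one.

We combine edges from several future strategies into one good strategy. Every such combination must be far from the current strategy, and this forces many vertices to remain unswitched for long periods.

**Lemma 5.1.** Let $t_1\ge t_2\ge\dots\ge t_n$ be times in the run, and let $\tau$ agree with $\sigma_{t_i}$ at vertex i, for each i. If $t_n\ge t+2$, then $\tau\notin B(\sigma_t,k)$.

**Proof:** We show by induction on i that $V_\tau(i)\ge V_{t_i}(i)$. For $j<i$ the hypothesis gives $V_\tau(j)\ge V_{t_j}(j)\ge V_{t_i}(j)$. The value of either child of i is a fixed nondecreasing function of the values at $1,\dots,i-1$. Since $\tau$ and $\sigma_{t_i}$ choose the same child, the claim follows.

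Thus $V_\tau\ge V_{t+2}$, so $\tau$ dominates $\sigma_{t+1}$. No member of $B(\sigma_t,k)$ does so. □

Call a max vertex **frozen** on an interval of times if it uses the same edge at all those times.

**Lemma 5.2.** Let an interval $I\subseteq\{0,\dots,T\}$ be divided into consecutive nonempty blocks $J_0,\dots,J_{2n}$. Then on some block more than $(k+1)/2$ vertices are frozen that are not frozen on I.

**Proof:** Let t be the first time in I, and fix $r\in\{2,\dots,n+1\}$. For each vertex i choose a time $t_i\in J_{r+n-i}$, taking one at which i uses its edge of $\sigma_t$ whenever possible. These times satisfy the hypotheses of Lemma 5.1. So for at least $k+1$ vertices i, no such time exists. Each of these vertices is frozen on $J_{r+n-i}$ and is not frozen on I.

Different values of r give different pairs of a vertex and a block. There are thus at least $n(k+1)$ such pairs among the $2n-1$ blocks $J_2,\dots,J_{2n}$. One block occurs in more than $(k+1)/2$ of them. □

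**Theorem 5.3.** On an acyclic SSG with n max vertices, and for $1\le k\le n$, every run of the k-improvement policy iteration algorithm has fewer than

$$(2n+1)^{\lceil 2n/(k+1)\rceil}$$

iterations.

**Proof:** Put $p=\lceil2n/(k+1)\rceil$, and suppose that the run contains an interval of $(2n+1)^p$ times. Divide it into $2n+1$ equal blocks and pass to the block given by Lemma 5.2. After doing this p times, we have more than $p(k+1)/2\ge n$ frozen vertices, which is impossible. □

## 6. Conclusion and Open Problems

The lower bound of Melekopoglou and Condon for the best single switch extends to the best set of up to $cn$ switches, with only a constant factor lost in the exponent. Both the exponent and the range of k are optimal up to constant factors, since there are $2^n$ strategies and $k=n$ solves the game in one iteration. No acyclic example could give this result, because on acyclic games any k linear in n gives polynomially many iterations.

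Our constant c is very small. What is the supremum of the fractions $k/n$ for which an exponential lower bound holds, and is it the same for one player as for two?

We have not proved a lower bound matching Theorem 5.3. In particular, on acyclic one-player games, is the number of iterations bounded by a function of $n/k$ alone?

Finally, the example in Section 3 of [9] becomes acyclic when a single edge is removed, whereas ours has many cycles. Can Theorem 4.6 be proved for games that become acyclic after the removal of a bounded number of vertices?

## References

[1] A. Condon. The Complexity of Stochastic Games. *Information and Computation*, 96:203-224, 1992.

[2] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson and R. L. Urbanke. Finite-Length Analysis of Low-Density Parity-Check Codes on the Binary Erasure Channel. *IEEE Transactions on Information Theory*, 48:1570-1579, 2002.

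[3] Y. Disser and N. Mosis. A Unified Worst Case for Classical Simplex and Policy Iteration Pivot Rules. *Proceedings of ISAAC*, 2023. arXiv:2309.14034.

[4] J. Fearnley. Exponential Lower Bounds for Policy Iteration. *Proceedings of ICALP*, 2010. arXiv:1003.3418.

[5] J. Fearnley and R. Savani. The Complexity of the Simplex Method. *Proceedings of STOC*, 2015. arXiv:1404.0605.

[6] O. Friedmann. An Exponential Lower Bound for the Parity Game Strategy Improvement Algorithm as We Know It. *Proceedings of LICS*, 2009.

[7] R. A. Howard. *Dynamic Programming and Markov Processes.* M.I.T. Press, 1960.

[8] R. G. Jeroslow. The Simplex Algorithm with the Pivot Rule of Maximizing Criterion Improvement. *Discrete Mathematics*, 4:367-377, 1973.

[9] M. Melekopoglou and A. Condon. On the Complexity of the Policy Iteration Algorithm for Stochastic Games. Technical Report 941, Computer Sciences Department, University of Wisconsin-Madison, 1990.

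[10] X. Qiao and T. Yao. A Common Exponential Lower Bound for Dantzig and Modified Simplex in Deterministic Discounted Games. arXiv:2611.22977, 2026.

[11] D. A. Spielman. Linear-Time Encodable and Decodable Error-Correcting Codes. *IEEE Transactions on Information Theory*, 42:1723-1731, 1996.

[12] H. Zhong and Y. Ye. Policy Iteration Is Not Polynomial for Deterministic Markov Decision Processes: The Price of Algorithmic Anarchy. arXiv:2609.40147, 2026.

[13] U. Zwick and M. Paterson. The Complexity of Mean Payoff Games on Graphs. *Theoretical Computer Science*, 158:343-359, 1996.
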